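\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Iteration Complexity of Smooth Convex Minimization with Arbitrary Step Lengths from an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic first-order methods that choose their search directions but not their step lengths, which are arbitrary numbers in $[\theta,1]$ with $0<\theta\le 1/2$. On quadratic problems, curvature information recovered from gradient differences is known to make the step lengths almost irrelevant. We determine how far this extends to convex functions with an $L$-Lipschitz gradient, an $M$-Lipschitz Hessian ($0\le M\le\infty$), and a minimizer within distance $D$ of the initial point. In exact arithmetic, and in the worst case over all dimensions, the number of iterations needed to reach an accuracy $\eps\le LD^2/4$ is, up to absolute constant factors,
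\[
\sqrt{\frac{LD^2}{\eps}}+\frac1\theta\left(\ln\frac{LD^2}{\eps}+\min\left\{\sqrt{\frac{LD^2}{\eps}},\Big(\frac{MD^3}{\eps}\Big)^{2/7}\right\}\right).
\]
Apart from the logarithm, the price of arbitrary step lengths is therefore $1/\theta$ times the \emph{second-order} complexity of the problem, although only gradients are evaluated. The lower bound allows unlimited memory and uses only the step lengths $\theta$ and $1$. The upper bound is attained by a method that stores a fixed number of vectors and is given $L$, $M$, $D$ and $\eps$, but not $\theta$.
\end{abstract}

\noindent\textbf{Keywords.} arbitrary step lengths, curvature information, oracle complexity, Newton step, accelerated proximal point method.

\section{Introduction}

Our subject is the convex problem
\begin{equation}\label{P}
\operatorname*{minimize}_{x\in\R^n}\quad f(x), \tag{P}
\end{equation}
where the gradient of $f$ is $L$-Lipschitz, the Hessian is $M$-Lipschitz, and a minimizer lies within distance $D$ of the initial point. The value $M=0$ gives the convex quadratics, and $M=\infty$ means that nothing is assumed about second derivatives. The methods of interest generate iterates
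\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kp_k
\end{equation}
and evaluate $f$ and its gradient at these iterates only.

The method of conjugate gradients and the accelerated gradient method both prescribe $\alpha_k$ precisely. Ansari-\"Onnestam and Forsgren~\cite{AF} showed that on a strictly convex quadratic this precision can be traded for curvature information. A quasi-Newton matrix that agrees with the Hessian on two suitable directions generates the Newton step after finitely many iterations, whatever nonzero step lengths have been taken, and the required information comes from gradient differences.

We ask to what extent curvature information can replace control of the step lengths when $f$ is not quadratic. Let the method choose $p_k$, and let $\alpha_k$ then be an arbitrary number in $[\theta,1]$. Our main result, Theorem~\ref{thm:main}, concerns deterministic methods in exact arithmetic and unrestricted dimension. It states that for $0<\theta\le1/2$ and $0<\eps\le LD^2/4$, the optimal worst-case number of iterations for solving \eqref{P} to accuracy $\eps$ is
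\begin{equation}\label{main}
\Theta\left(\sqrt{\frac{LD^2}{\eps}}+\frac1\theta\left(\ln\frac{LD^2}{\eps}+\min\left\{\sqrt{\frac{LD^2}{\eps}},\Big(\frac{MD^3}{\eps}\Big)^{2/7}\right\}\right)\right),
\end{equation}
with absolute constants. On quadratics, $1/\theta$ multiplies only a logarithm. For $M=\infty$ it multiplies the whole complexity, and this remains so even if exact Hessians are supplied. For fixed $L$, $D$ and $0<M<\infty$, the step lengths may vary by a factor of order $\eps^{-3/14}$, and no more, without affecting the optimal order $\eps^{-1/2}$. When the step lengths are under control, all these classes have the same first-order complexity, up to constants.

Each bound has to overcome a specific difficulty. A method can multiply its directions by $1/\theta$, so short steps alone do not slow it down, and on the usual hard functions a step that is too long still reveals new information. For the lower bound we construct a chain of affine functions in which each overshoot is reflected into the next link, where the method has to undo it. For the upper bound, the difficulty is that approaching a prescribed point costs order $1/\theta$ iterations per bit of accuracy, so a direct simulation of a known optimal method loses a logarithmic factor. We give an accelerated Newton method that needs, on average, only a bounded number of bits per subproblem.

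Section~\ref{sec:background} fixes the model and reviews earlier work. Section~\ref{sec:lower} constructs the chain and proves the lower bound. Section~\ref{sec:newton} shows how Newton steps for a regularized problem can be generated and used with arbitrary step lengths. Section~\ref{sec:upper} builds the optimal method from these steps and completes the proof of \eqref{main}.

\section{Background}\label{sec:background}

Norms are Euclidean or spectral, $x_0=0$, and $f^*$ is the optimal value of \eqref{P}. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\begin{definition}
For $L,D>0$ and $0\le M\le\infty$, the class $\F(L,M,D)$ consists of the convex functions $f:\R^n\to\R$, with $n$ arbitrary, that have an $L$-Lipschitz gradient, a minimizer $x^*$ with $\norm{x^*}\le D$, and, if $M<\infty$, an $M$-Lipschitz Hessian.
\end{definition}

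\begin{definition}\label{def:method}
A \emph{method} is a deterministic rule that computes $p_k$ from the data $x_i$, $f(x_i)$, $\nabla f(x_i)$, $i\le k$. It may depend on $n,L,M,D,\theta$ and $\eps$. The step length $\alpha_k\in[\theta,1]$ in \eqref{iter} is selected afterwards and may depend on $f$ and $p_k$. We write $\N(\theta,\eps)$ for the least $N$ such that some method guarantees $f(x_N)-f^*\le\eps$ for every $f\in\F(L,M,D)$ and every such selection.
\end{definition}

There is no limit on storage or arithmetic. The direction $p_k$ may be zero, and it need not be a descent direction or a combination of gradients. If $p_k\ne0$, the method learns $\alpha_k$ from $x_{k+1}$. Since directions can be rescaled, the model covers any interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, with $\theta=\alpha_{\min}/\alpha_{\max}$.

\subsection{Quadratic problems}

Conjugate direction methods that terminate on quadratics without exact line search were given by Dixon~\cite{Dixon} and Nazareth~\cite{Nazareth}, and the two-direction quasi-Newton construction is due to Ansari-\"Onnestam and Forsgren~\cite{AF}. These results use the fact that a gradient difference gives the exact action of the Hessian on the step, whatever its length.

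Two of the terms in \eqref{main} are already necessary for quadratics. We use the following classical result of Nemirovsky and Yudin~\cite{NY}; see also~\cite{Nem92}. For every deterministic algorithm that evaluates $f$ and $\nabla f$ at $N+1$ points and then returns a point $\bar x$, there is a quadratic $f\in\F(L,0,D)$ with $f(\bar x)-f^*=\Omega(LD^2/(N+1)^2)$. The contraction factor in the next proof is familiar from the control of systems with an uncertain gain~\cite{RS}.

\begin{lemma}\label{lem:quad}
If $0<\theta\le1/2$ and $0<\eps\le LD^2/4$, then for every $M$,
\[
\N(\theta,\eps)\ge\frac1{12\theta}\ln\frac{LD^2}{\eps}
\qquad\text{and}\qquad
\N(\theta,\eps)=\Omega\Big(\sqrt{LD^2/\eps}\Big).
\]
\end{lemma}

\begin{proof}
Let $f(x)=\frac L2\norm{x-x^*}^2$ with $\norm{x^*}=D$, and let $e=x_k-x^*$. Since $(1-\theta)e=(e+\theta p_k)-\theta(e+p_k)$, one of the step lengths $\theta$ and $1$ gives
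\[
\norm{x_{k+1}-x^*}\ge\frac{1-\theta}{1+\theta}\norm e\ge\exp(-3\theta)\norm e .
\]
Thus $f(x_N)\le\eps$ requires $6\theta N\ge\ln(LD^2/(2\eps))\ge\frac12\ln(LD^2/\eps)$. In particular $\N(\theta,\eps)\ge1$, and the second bound follows from the classical result with $\alpha_k=1$.
\end{proof}

\subsection{First- and second-order methods}

When the evaluation points can be chosen freely, $O(\sqrt{LD^2/\eps})$ gradients suffice for \eqref{P} by Nesterov's method~\cite{Nes83}. Drori and Taylor~\cite{DT} derive optimal methods based on exact line search, and Karimi and Vavasis~\cite{KV} combine the optimal rate with termination on quadratics. If Hessians are available, the exponent $2/7$ was obtained up to a logarithm by Monteiro and Svaiter~\cite{MS}, who built on the accelerated proximal point method of G\"uler~\cite{Guler}. Arjevani, Shamir and Shiff~\cite{ASS} proved the corresponding lower bound, which has the form of the minimum in \eqref{main}. The logarithm was removed by Kovalev and Gasnikov~\cite{KG} and by Carmon et al.~\cite{CHJJS}, and the latter also give an efficient implementation by Hessian--vector products.

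All these methods decide where $f$ is evaluated. We take from them the proximal point framework, a schedule that needs no bisection, and the solution of Newton systems to a residual proportional to the step. Our lower bound belongs to the family of resisting-oracle arguments for smoothed maxima of affine functions~\cite{NY,GN,GKNS}. To our knowledge, the reflecting chain of Section~\ref{sec:lower}, the amortized estimate of Proposition~\ref{prop:warm}, and the resulting dependence on $\theta$ are new.

\section{A lower bound for arbitrary step lengths}\label{sec:lower}

Let $\psi(t)=\int_0^{\max\{t,0\}}(1-e^{-s})^3\,ds$. This function is convex and of class $C^3$. Since $\int_0^\infty(1-\psi')=11/6$, it satisfies $\max\{0,t-2\}\le\psi(t)\le\max\{0,t\}$.

Given orthonormal vectors $v_1,\dots,v_m\in\R^n$, put $R=6m^{3/2}$ and
\[
u_0(x)=3\sqrt{R^2+\norm x^2}-5R,\qquad
u_1(x)=1+v_1^Tx,\qquad
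u_{j+1}(x)=v_{j+1}^Tx-\tfrac12u_j(x)\quad(1\le j<m).
\]
We combine these functions by
\begin{equation}\label{chain}
F_m=u_m,\qquad F_j=u_j+\psi(F_{j+1}-u_j-1)\quad(j=m-1,\dots,0),\qquad F=F_0 .
\end{equation}
Let $F^{[j]}$ be the function obtained when the recursion is started from $F_j=u_j$ instead. It does not depend on $v_{j+1},\dots,v_m$. The negative sign in the definition of $u_{j+1}$ is the reflection: a step that makes $u_j$ very negative makes $u_{j+1}$ very positive.

\begin{lemma}\label{lem:chain}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] $F$ is convex and of class $C^3$, with a $109$-Lipschitz gradient and a $6535$-Lipschitz Hessian.
\item[(ii)] $F\ge u_j-3j$ for all $j$, and $\min F\le-4m$ is attained at a point of norm at most $8m^{3/2}$.
\item[(iii)] If $\norm x\ge6R$, then $F=F^{[0]}$ near $x$. If $\norm x<6R$, then $|u_j(x)|\le13R$ for all $j\ge1$.
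\item[(iv)] If $1\le j<m$, $u_j(x)\ge0$, and $v_i^Tx=0$ for all $i>j$, then $F=F^{[j]}$ near $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Lemma~\ref{lem:smooth}. The bounds on $\psi$ give
\[
\max\{u_j,F_{j+1}-3\}\le F_j\le\max\{u_j,F_{j+1}\}.
\]
Hence $F\ge u_j-3j$ and $F_j\le\max_{i\ge j}u_i$. The point $\hat x=-(4m+1)v_1-6m\sum_{j\ge2}v_j$ satisfies $u_j(\hat x)=-4m$ for $j\ge1$. It has norm at most $R$, so $u_0(\hat x)\le(3\sqrt2-5)R\le-4m$. Thus $F(\hat x)\le-4m$. Since $F\ge u_0$, a minimizer exists and makes $u_0$ negative, so its norm is at most $4R/3$. This proves (ii).

Suppose that $u_i(x)\le u_j(x)$ for all $i>j$. Then $F_{j+1}-u_j-1$ is negative near $x$, so that $F_j=u_j$ and $F=F^{[j]}$ there. For $i\ge1$ we have $|u_i(0)|\le1$ and $\norm{\nabla u_i}^2\le4/3$, and therefore $|u_i(x)|\le1+2\norm x$. This is at most $13R$ if $\norm x<6R$, and at most $3\norm x-5R\le u_0(x)$ otherwise, which proves (iii). Under the assumptions of (iv), $u_i(x)=(-\frac12)^{i-j}u_j(x)\le u_j(x)$ for $i>j$.
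\end{proof}

The lower bound holds for more powerful methods than those of Definition~\ref{def:method}. An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$. For example, it may return all derivatives that exist at $x$.

\begin{theorem}\label{thm:lower}
Let $0<\theta\le1$ and $0<M\le\infty$. Consider a deterministic method that queries a local oracle at the iterates $x_0,\dots,x_N$ of \eqref{iter} and then returns any point $\bar x$. In every dimension $n\ge21N+41$ there are $f\in\F(L,M,D)$ of class $C^3$ and step lengths $\alpha_k\in\{\theta,1\}$ such that
\[
f(\bar x)-f^*=\Omega\left(\min\left\{\frac{LD^2}{(1+\theta N)^2},\ \frac{MD^3}{(1+\theta N)^{7/2}}\right\}\right).
\]
\end{theorem}

\begin{proof}
Let $m=\lceil20\theta N\rceil+40$ and
\[
f(x)=\eta F(x/\delta),\qquad\delta=\frac{D}{8m^{3/2}},\qquad\eta=\min\Big\{\frac{L\delta^2}{109},\frac{M\delta^3}{6535}\Big\}.
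\]
Then $f\in\F(L,M,D)$ by Lemma~\ref{lem:chain}. The change of scale does not affect step lengths, so we may run the method on $F$. It suffices to arrange that $F(\bar x)-\min F\ge m$, because $\eta m$ has the stated order.

The vectors $v_j$ are chosen as the method runs. Let $j$ be the number chosen so far. Initially $j=1$ and $v_1$ is any unit vector. Each later vector will be orthogonal to the earlier ones and to all iterates generated before it is chosen, which is possible since $n\ge N+m+1$. When the method has proposed $p_k$, we select
\[
\alpha_k=\begin{cases}
\theta&\text{if }|\nabla u_j^Tp_k|\le5|u_j(x_k)|\quad\text{(a short step)},\\
1&\text{otherwise}\quad\text{(a long step)}.
\end{cases}
\]
If $u_j(x_{k+1})<0$ and $\norm{x_{k+1}}<6R$, we \emph{advance}: we choose $v_{j+1}$, so that $u_{j+1}(x_{k+1})=-\frac12u_j(x_{k+1})>0$, and increase $j$ by one. After this, Lemma~\ref{lem:chain}(iii) or (iv) applies at $x_{k+1}$, however the remaining vectors are chosen. The same is true at $x_0$, where $u_1=1$. The oracle can therefore be answered from $F^{[0]}$ or $F^{[j]}$, consistently with the final function $F$.

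We claim that after every advance
\begin{equation}\label{count}
j-1\le10\theta N+\log_2(13R).
\end{equation}
If $\theta>1/10$, this follows from $j-1\le N$. Otherwise, consider the value of $|u_j|$ for the current index and the current iterate, which is initially $1$. A short step preserves the sign of $u_j$ and multiplies this value by at least $1-5\theta\ge2^{-10\theta}$. A long step multiplies it by at least $4$, and an advance halves it. Since $u_j$ is positive initially and after each advance, another advance requires at least one more long step. After $j-1$ advances the value is therefore at least $2^{j-1-10\theta N}$. Immediately after an advance it is at most $13R$, by Lemma~\ref{lem:chain}(iii). This proves \eqref{count}.

Now $10\theta N\le m/2-20$, and $\log_2(78m^{3/2})\le m/2$ for $m\ge40$. Hence $j\le m-19$ throughout, and the chain is never exhausted. When $\bar x$ has been returned, choose $v_{j+1},\dots,v_m$ orthogonal to $\bar x$ as well. Then $u_{j+1}(\bar x)=-\frac12u_j(\bar x)$, so one of $u_j(\bar x)$ and $u_{j+1}(\bar x)$ is nonnegative. By Lemma~\ref{lem:chain}(ii), $F(\bar x)\ge-3m\ge\min F+m$.
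\end{proof}

Returning $\bar x$ amounts to taking a final unit step, as in~\cite{AF}. The choice $\theta=1/N$ thus shows that the result of~\cite{AF} has no dimension-free extension to any class with $M>0$. If the step lengths are only known to lie in $(0,1]$, no fixed number of iterations followed by a unit step guarantees an error below a constant times $\min\{LD^2,MD^3\}$.

\section{Newton steps for a regularized problem}\label{sec:newton}

We turn to the upper bound. In this section the iteration \eqref{iter} is applied, in a variable $\zeta$, to
\[
G(\zeta)=\varphi(\zeta)+\tfrac12\norm{\zeta-z}^2,
\]
where $z$ is known and $\nabla\varphi$ is observed at the iterates.

\begin{definition}
A convex function $\varphi$ is \emph{$\Lambda$-admissible} if its gradient is $\Lambda$-Lipschitz and either $\Lambda\le1/4$ or its Hessian is $\frac12$-Lipschitz. We put $H(\zeta)=0$ if $\Lambda\le1/4$ and $H(\zeta)=\nabla^2\varphi(\zeta)$ otherwise, and $B(\zeta)=I+H(\zeta)$.
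\end{definition}

In both cases, for all $\zeta$ and $d$,
\begin{align}
\norm{\nabla\varphi(\zeta+d)-\nabla\varphi(\zeta)-H(\zeta)d}&\le\tfrac14\norm d\max\{1,\norm d\},\label{model1}\\
\big|\varphi(\zeta+d)-\varphi(\zeta)-\nabla\varphi(\zeta)^Td-\tfrac12d^TH(\zeta)d\big|&\le\tfrac18\norm d^2\max\{1,\norm d\}.\label{model0}
\end{align}

As in~\cite{AF}, an approximate Newton step can be generated from gradient differences at a cost that does not depend on the step lengths.

\begin{lemma}\label{lem:newton}
Let $\varphi$ be $\Lambda$-admissible. From any point $\zeta^0$, and with arbitrary step lengths in $(0,1]$, one can in $O(\sqrt\Lambda)$ iterations reach a point $\zeta$ and compute a vector $d$ such that
\begin{equation}\label{residual}
|G(\zeta)-G(\zeta^0)|\le\tfrac1{32},\qquad\norm{B(\zeta)d+\nabla G(\zeta)}\le\tfrac14\norm d .
\end{equation}
Only a fixed number of vectors is stored.
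\end{lemma}

\begin{proof}
Let $h=\nabla G(\zeta^0)$ and $B_0=B(\zeta^0)$. If $\Lambda\le1/4$ or $h=0$, take $\zeta=\zeta^0$ and $d=-h$. Otherwise let $\bar\Lambda=1+\Lambda$ and $\nu=\lceil(8\bar\Lambda)^{1/2}\rceil$. With the Chebyshev polynomial $T_\nu$, define
\[
r(t)=\frac{\bar\Lambda\,\big(1-T_\nu(1-2t/\bar\Lambda)\big)}{2\nu^2t},\qquad q(t)=\frac{1-r(t)}t .
\]
Both are polynomials, since $T_\nu(1)=1$ and $T_\nu'(1)=\nu^2$, and $0\le tr(t)\le1/8$ on $[0,\bar\Lambda]$. Put $d^N=-B_0^{-1}h$ and $d^0=-q(B_0)h$. The residual $B_0d^0+h=-B_0r(B_0)d^N$ has norm at most $\norm{d^N}/8$. As $B_0\succeq I$, the same bound holds for $\norm{d^0-d^N}$. Consequently,
\begin{equation}\label{exactres}
\norm{B_0d^0+h}\le\tfrac17\norm{d^0},\qquad\norm{d^0}\ge\frac{7\norm h}{8\bar\Lambda}.
\end{equation}

Evaluate $d^0$ by Horner's rule, which needs $\nu-2$ products $B_0v$. Replace each product with $v\ne0$ by one iteration along the direction $\omega v/\norm v$, where $0<\omega\le1$. If $\alpha$ is the step length, multiply the change in $\nabla G$ by $\norm v/(\alpha\omega)$. All iterates stay within $\nu\omega$ of $\zeta^0$, so the result differs from $B_0v$ by at most $\frac12\nu\omega\norm v$, whatever $\alpha$ is. The computed vector $d$ thus satisfies $\norm{d-d^0}\le C_\Lambda\omega\norm h$, where $C_\Lambda$ depends only on $\Lambda$. At the last iterate $\zeta$,
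\[
\norm{B(\zeta)d+\nabla G(\zeta)}\le\norm{B_0d^0+h}+\bar\Lambda\norm{d-d^0}+\tfrac12\nu\omega\norm d+\bar\Lambda\nu\omega,
\]
and $|G(\zeta)-G(\zeta^0)|\le\nu\omega\norm h+\frac12\bar\Lambda(\nu\omega)^2$. By \eqref{exactres}, both inequalities in \eqref{residual} hold once $\omega$ is below a positive threshold that depends only on the known numbers $\Lambda$ and $\norm h$.
\end{proof}

Taking a step is more expensive than generating it. To \emph{move by $d$} means to repeat the direction $d/2$ until the step lengths add up to at least $1$. This takes at most $\lceil1/\theta\rceil$ iterations and produces a displacement $\beta d$, where $\beta\in[\frac12,1]$ is observed but not controlled. If $d=0$, no step is taken and $\beta=1$.

A move misses the Newton point by a constant fraction of the step. For large $\Lambda$, the gradient at the point reached may then be far from the gradient at the Newton point. Algorithm~\ref{alg:inner} therefore ends by passing the Newton point and interpolating the gradients on its two sides. Interpolation, unlike extrapolation, gives the slope of a global lower bound for $\varphi$.

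\begin{algorithm}[ht]
\caption{Newton steps for $G$ with arbitrary step lengths}\label{alg:inner}
\begin{algorithmic}
\Loop
\State Obtain $\zeta$ and $d$ from Lemma~\ref{lem:newton}, starting at the current iterate;
\State $\kappa\gets-\nabla G(\zeta)^Td$;
\If{$\kappa>1$}
\State Move by $\kappa^{-1/4}d$;
\Else
\State Move by $2d$, arriving at $\zeta^+=\zeta+td$ with $t\in[1,2]$;
\State \Return $\zeta^+$ and $s=(1-1/t)\nabla\varphi(\zeta)+(1/t)\nabla\varphi(\zeta^+)$;
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:inner}
Let $\varphi$ be $\Lambda$-admissible, and let $\Delta$ be the value of $G-\min G$ at the initial point. For arbitrary step lengths in $[\theta,1]$, Algorithm~\ref{alg:inner} stops after $O(1+\Delta^{2/3})$ passes through its loop, each of $O(1/\theta+\sqrt\Lambda)$ iterations. Its output satisfies
\begin{equation}\label{output}
\norm{z-s-\zeta^+}\le3,\qquad\varphi(u)\ge\varphi(\zeta^+)+s^T(u-\zeta^+)-3\quad\text{for all }u .
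\end{equation}
\end{proposition}

\begin{proof}
Consider one pass, and write $h=\nabla G(\zeta)$, $H=H(\zeta)$, $B=I+H$ and $e=Bd+h$. By \eqref{residual}, $\kappa=d^TBd-e^Td\ge\frac34d^TBd$, so that
\begin{equation}\label{kappa}
\norm d^2\le d^TBd\le\tfrac43\kappa .
\end{equation}

Suppose first that $\kappa>1$. For $0\le t\le\kappa^{-1/4}$ we have $t\le1$ and $t^2\norm d\le2/\sqrt3$. Hence \eqref{model0} gives
\[
G(\zeta+td)-G(\zeta)\le-t\kappa\left(1-\tfrac23t-\tfrac16\max\{t,t^2\norm d\}\right)\le-\tfrac18t\kappa .
\]
The move therefore decreases $G$ by at least $\kappa^{3/4}/16$, and by \eqref{residual} the whole pass decreases it by at least $\kappa^{3/4}/32$.

We next bound $\kappa$ from below. From $h=e-Bd$ we get $h^TB^{-1}h\le\frac{25}{16}d^TBd\le\frac{25}{12}\kappa$. For $\norm u\le1$, it follows from \eqref{model0} that
\[
G(\zeta+u)-G(\zeta)\ge h^Tu+\tfrac38u^TBu\ge-\tfrac23h^TB^{-1}h\ge-2\kappa .
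\]
Let $\zeta^*$ minimize $G$, and let $E=G(\zeta)-G(\zeta^*)$. Strong convexity gives $\norm{\zeta^*-\zeta}\le\sqrt{2E}$, so we may take $u=(\zeta^*-\zeta)/\sqrt{2+2E}$. Convexity then yields $2\kappa\ge E/\sqrt{2+2E}$. Let $E_0$ be the gap $G-\min G$ at the start of the pass. Since $\kappa>1$ and $|E-E_0|\le1/32$, we have $\kappa=\Omega(\sqrt{1+E_0})$. The pass thus decreases the gap by $\Omega((1+E_0)^{3/8})$. By concavity, it decreases $(1+G-\min G)^{5/8}$ by $\Omega(1)$. The number of passes is therefore $O((1+\Delta)^{5/8})=O(1+\Delta^{2/3})$.

In the last pass $\kappa\le1$, so $\norm d\le2/\sqrt3$ by \eqref{kappa}. By \eqref{model1}, $s=\nabla\varphi(\zeta)+Hd+e'$ with $\norm{e'}\le\frac14\norm d\max\{1,2\norm d\}\le\frac23$. Since $h=\nabla\varphi(\zeta)+\zeta-z$, this means that $z-s=\zeta+d-e-e'$. Hence $\norm{z-s-\zeta^+}\le\frac54\norm d+\frac23\le3$.

Finally, combine the tangent planes of $\varphi$ at $\zeta$ and $\zeta^+$ with the weights $1-1/t$ and $1/t$. The result is an affine minorant of $\varphi$ with gradient $s$. By \eqref{model0} and \eqref{kappa}, its value at $\zeta^+$ falls short of $\varphi(\zeta^+)$ by
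\[
(1-1/t)\big(\varphi(\zeta^+)-\varphi(\zeta)-t\nabla\varphi(\zeta)^Td\big)\le\tfrac12\Big(\tfrac83+\tfrac18\big(4/\sqrt3\big)^3\Big)\le3 .\qedhere
\]
\end{proof}

\section{An optimal method for arbitrary step lengths}\label{sec:upper}

Let $f\in\F(L,M,D)$ and $0<\eps\le LD^2/4$. Define
\[
\bar A=\frac{400D^2}{\eps},\qquad K_1=(4L\bar A)^{1/2},\qquad K_2=(2MD\bar A)^{2/7},\qquad
K=\max\big\{\log_2(4L\bar A),\min\{K_1,K_2\}\big\}.
\]
Then $K\ge12$. Replacing $f(x)$ by $f(\delta x)/\delta^2$, and $\eps$ by $\eps/\delta^2$, leaves $L$, $MD$ and $\bar A$ unchanged. We may therefore assume that
\[
D^2=K .
\]
The method does not use function values, so in the analysis we also take $f^*=0$. Let $\gamma=1/2$ if $K_1\le K_2$ and $\gamma=2/3$ otherwise, and put
\[
W(A)=\min\{A,\ \bar A^{1-\gamma}A^\gamma/K\}.
\]
The function $W$ is increasing and concave, with $W(0)=0$.

Algorithm~\ref{alg:outer} proceeds in stages. In stage $j$ it has weights $a_j>0$ and $A_j=A_{j-1}+a_j$, and it applies Algorithm~\ref{alg:inner} to
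\begin{equation}\label{sub}
G_j(\zeta)=\varphi_j(\zeta)+\tfrac12\norm{\zeta-z_{j-1}}^2,\qquad
\varphi_j(\zeta)=A_jf(X_j(\zeta)),\qquad
X_j(\zeta)=\frac{A_{j-1}y_{j-1}+a_j\zeta}{A_j}.
\end{equation}
The change of variables $x=X_j(\zeta)$ is affine and invertible. An iteration in $\zeta$ is thus an iteration \eqref{iter} with the same step length, and $\nabla\varphi_j(\zeta)=a_j\nabla f(x)$. Each stage after the first begins with a momentum move. The weight $a_j$ is chosen after that move, so that the point actually reached is exactly $X_j(\zeta_{j-1})$.

\begin{algorithm}[ht]
\caption{An accelerated method for \eqref{P} with arbitrary step lengths}\label{alg:outer}
\begin{algorithmic}
\State $y_0,z_0,\zeta_0\gets x_0$;\quad $A_0\gets0$;\quad $A_1,a_1\gets2^{-K}\bar A$;
\For{$j=1,2,\dots$}
\If{$j\ge2$}
\State $\bar\tau\gets W(A_{j-1})/(2A_{j-1})$;
\State Move from $y_{j-1}$ by $\bar\tau(\zeta_{j-1}-y_{j-1})$, and observe the fraction $\beta\in[\frac12,1]$;
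\State $A_j\gets A_{j-1}/(1-\beta\bar\tau)$;\quad $a_j\gets A_j-A_{j-1}$;
\EndIf
\State Apply Algorithm~\ref{alg:inner} to $G_j$ from $\zeta_{j-1}$, with $\Lambda_j=La_j^2/A_j$, obtaining $\zeta_j$ and $s_j$;
\State $y_j\gets X_j(\zeta_j)$, which is the current iterate;\quad $z_j\gets z_{j-1}-s_j$;
\If{$A_j\ge\bar A$}
\State \textbf{stop}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $J$ be the last stage. For the analysis only, we continue the algorithm for one more stage, with unit step lengths. Write $w_j=W(A_j)$ and $P_j=A_jf(y_j)\ge0$, and note that
\begin{equation}\label{average}
A_jy_j=A_{j-1}y_{j-1}+a_j\zeta_j,\qquad P_j=\varphi_j(\zeta_j).
\end{equation}

\begin{lemma}\label{lem:schedule}
Every $\varphi_j$ is $\Lambda_j$-admissible, and $J\le28K$. For $1\le j\le J$, we have $\Lambda_j\le\max\{1/4,L\bar A/K^2\}$ and
\begin{equation}\label{ratios}
\tfrac14w_j\le a_{j+1}\le w_j,\qquad w_j\le w_{j+1}\le2w_j,\qquad\tfrac18w_j\le a_j\le w_j .
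\end{equation}
\end{lemma}

\begin{proof}
We have $a_{j+1}=A_j\beta\bar\tau/(1-\beta\bar\tau)$ with $\bar\tau=w_j/(2A_j)\le1/2$. This gives the first pair of inequalities and $A_{j+1}\le2A_j$. The second pair follows from the properties of $W$. For $j\ge2$, the third pair follows from the first two. For $j=1$, the inequality $2^K\ge K^3$ gives $w_1=A_1=a_1$.

The definition of $K$ gives $\Lambda_1=LA_1\le1/4$. For $j\ge2$,
\[
\Lambda_j\le\frac{Lw_{j-1}^2}{A_{j-1}}\le\frac{L\bar A}{K^2}\Big(\frac{A_{j-1}}{\bar A}\Big)^{2\gamma-1},
\]
which is at most $L\bar A/K^2$ for $j\le J$. If $\gamma=1/2$, then $K\ge K_1$ and $\Lambda_j\le1/4$ for all $j$. If $\gamma=2/3$, then $K\ge K_2$, and for $j\ge2$ the Hessian of $\varphi_j$ has Lipschitz constant
\[
Ma_j^3/A_j^2\le M\bar A/K^3=MD\bar A/K^{7/2}\le\tfrac12 .
\]

It remains to count the indices $j\ge1$ with $A_j<\bar A$. If $w_j=A_j$, then $A_{j+1}\ge\frac54A_j$. Since $A_1=2^{-K}\bar A$, this occurs at most $1+3.2K$ times. Otherwise,
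\[
A_{j+1}^{1-\gamma}-A_j^{1-\gamma}\ge(1-\gamma)\frac{a_{j+1}}{(2A_j)^\gamma}\ge\frac{\bar A^{1-\gamma}}{24K},
\]
which occurs at most $1+24K$ times. Hence $J\le3+27.2K\le28K$.
\end{proof}

The accuracy of the last iterate follows from the usual potential function for accelerated proximal point methods.

\begin{lemma}\label{lem:potential}
For $j\le J+1$, we have $P_j+\frac14\sum_{i=1}^j\norm{s_i}^2\le\frac12K+12j$. In particular, $f(y_J)-f^*\le\eps$.
\end{lemma}

\begin{proof}
Convexity gives $\varphi_j(x^*)\le P_{j-1}$. By \eqref{output}, $\norm{\zeta_j-z_j}\le3$ and $P_j-P_{j-1}\le3+s_j^T(\zeta_j-x^*)$. Since $z_{j-1}=z_j+s_j$, the quantity $\Phi_j=P_j+\frac12\norm{z_j-x^*}^2$ satisfies
\[
\Phi_j-\Phi_{j-1}\le3+s_j^T(\zeta_j-z_j)-\tfrac12\norm{s_j}^2\le12-\tfrac14\norm{s_j}^2 .
\]
Summing, with $\Phi_0\le D^2/2=K/2$, proves the first claim. Therefore $f(y_J)\le337K/\bar A\le\eps$.
\end{proof}

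The central point is that the stages need only $O(1)$ passes each on average, however large $\Lambda_j$ is. The starting point of stage $j$ is obtained by extrapolation, so convexity gives no direct upper bound for $f$ there. We obtain one by using the end point $y_{j+1}$ of the \emph{following} stage. The segments from $y_{j-1}$ and $y_{j-2}$ to $y_{j+1}$ contain two points that are close to the starting point and collinear with it. Convexity bounds $f$ at these two points, and along the line through them $f$ is nearly quadratic.

\begin{proposition}\label{prop:warm}
The initial gaps $\Delta_j=G_j(\zeta_{j-1})-\min G_j$ satisfy $\sum_{j=1}^J\Delta_j^{2/3}=O(K)$.
\end{proposition}

\begin{proof}
For $1\le j\le J$, let $\rho_j=1+\norm{s_j}+\norm{s_{j+1}}$. By Lemmas~\ref{lem:schedule} and~\ref{lem:potential}, $\sum_j\rho_j^2=O(K)$. Since $\norm{\zeta_i-z_i}\le3$ for all $i$, the points $\zeta_{j-1},\zeta_j,\zeta_{j+1}$ and $z_j$ lie within $O(\rho_j)$ of one another. Define the slopes and their weighted changes by
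\[
\sigma_j=\frac{P_j-P_{j-1}}{a_j},\qquad c_j=w_j(\sigma_{j+1}-\sigma_j).
\]
We will show that
\begin{equation}\label{twoclaims}
\sum_{j=1}^J|c_j|=O(K)\qquad\text{and}\qquad\Delta_j=O\big(|c_{j-1}|+|c_j|+\rho_j^3\big)\quad(2\le j\le J).
\end{equation}
As $\rho_j\ge1$, the second claim gives $\Delta_j^{2/3}=O(|c_{j-1}|+|c_j|+\rho_j^2)$. Moreover, $\Delta_1\le A_1LD^2/2\le K/8$. The proposition therefore follows from \eqref{twoclaims}.

\emph{The changes of slope.} By \eqref{output} and \eqref{sub}, the affine function
\[
\ell(x)=f(y_j)+s_j^T(x-y_j)/a_j-3/A_j
\]
is a minorant of $f$. Using it at $y_{j+1}$ and $y_{j-1}$, together with \eqref{average}, gives
\[
P_{j+1}\ge P_j-3+a_{j+1}\ell(\zeta_{j+1}),\qquad P_{j-1}\ge P_j-3-a_j\ell(\zeta_j).
\]
Hence, by \eqref{ratios},
\[
c_j\ge w_j\Big(\frac{s_j^T(\zeta_{j+1}-\zeta_j)}{a_j}-\frac3{a_j}-\frac3{a_{j+1}}\Big)\ge-8\norm{s_j}\norm{\zeta_{j+1}-\zeta_j}-36 .
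\]
The negative part of $c_j$ is thus $O(\rho_j^2)$, and these negative parts add up to $O(K)$. The numbers $b_j=(w_j-w_{j-1})/a_j$ are nonnegative and nonincreasing, because $W$ is increasing and concave. Summing by parts twice, with $w_0=P_0=0$, we find
\[
\sum_{j=1}^Jc_j=w_J\sigma_{J+1}-b_JP_J-\sum_{j=1}^{J-1}(b_j-b_{j+1})P_j\le w_J\sigma_{J+1}\le4P_{J+1}=O(K).
\]
This proves the first claim in \eqref{twoclaims}.

\emph{The initial gaps.} Fix $2\le j\le J$ and define
\[
\zeta'=\frac{a_j\zeta_j+a_{j+1}\zeta_{j+1}}{a_j+a_{j+1}},\qquad d=\zeta_{j-1}-\zeta',\qquad
\mu=\frac{a_{j-1}a_{j+1}}{a_j(a_{j-1}+a_j+a_{j+1})}.
\]
Then $\norm d=O(\rho_j)$. By \eqref{ratios}, every ratio $a_{i+1}/a_i$ lies in $[\frac14,8]$, so $1/168\le\mu\le4$. For $i\in\{j-1,j-2\}$, let $\lambda_i=a_{j+1}/(A_{j+1}-A_i)\in(0,1)$. Then $A_j=\lambda_iA_i+(1-\lambda_i)A_{j+1}$, so
\[
\tilde y_i=\frac{\lambda_iA_iy_i+(1-\lambda_i)A_{j+1}y_{j+1}}{A_j}
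\]
is a convex combination of $y_i$ and $y_{j+1}$. By \eqref{average},
\[
A_j\tilde y_i=A_{j-1}y_{j-1}+(a_j+a_{j+1})\zeta'-\lambda_i\sum_{l=i+1}^{j+1}a_l\zeta_l .
\]
The subtracted term is $a_{j+1}\zeta'$ for $i=j-1$ and $a_{j+1}\zeta'+a_j\mu d$ for $i=j-2$. Therefore
\[
\tilde y_{j-1}=X_j(\zeta'),\qquad\tilde y_{j-2}=X_j(\zeta'-\mu d).
\]
Convexity of $f$ gives
\[
A_jf(\tilde y_i)-P_j\le\lambda_iP_i+(1-\lambda_i)P_{j+1}-P_j
=a_{j+1}\Big(\sigma_{j+1}-\frac{P_{j+1}-P_i}{A_{j+1}-A_i}\Big)\le|c_j|+2|c_{j-1}| .
\]
For the last inequality, note that the fraction is a weighted mean of $\sigma_{i+1},\dots,\sigma_{j+1}$ and that $a_{j+1}\le w_j\le2w_{j-1}$.

Now let $\chi(u)=\varphi_j(u)-P_j-s_j^T(u-\zeta_j)+3$. This function is $\Lambda_j$-admissible, and it is nonnegative by \eqref{output}. By the preceding estimate, its values at $\zeta'$ and $\zeta'-\mu d$ are $O(|c_{j-1}|+|c_j|+\rho_j^2)$. Lemma~\ref{lem:extrapolate} then bounds its value at $\zeta'+d=\zeta_{j-1}$:
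\[
\chi(\zeta_{j-1})=O\big(|c_{j-1}|+|c_j|+\rho_j^3\big).
\]
Finally, $G_j(u)$ differs by a constant from the nonnegative function $\chi(u)+\frac12\norm{u-z_j}^2$. Hence $\Delta_j\le\chi(\zeta_{j-1})+\frac12\norm{\zeta_{j-1}-z_j}^2$, which proves the second claim in \eqref{twoclaims}.
\end{proof}

We can now determine the complexity.

\begin{theorem}\label{thm:main}
Let $L,D>0$, $0\le M\le\infty$, $0<\theta\le1/2$ and $0<\eps\le LD^2/4$. The complexity in Definition~\ref{def:method} satisfies
\[
\N(\theta,\eps)=\Theta\left(\sqrt{\frac{LD^2}{\eps}}+\frac1\theta\left(\ln\frac{LD^2}{\eps}+\min\left\{\sqrt{\frac{LD^2}{\eps}},\Big(\frac{MD^3}{\eps}\Big)^{2/7}\right\}\right)\right).
\]
The upper bound is attained by Algorithm~\ref{alg:outer}, which uses $L$, $M$, $D$, $\eps$ and one gradient per iteration, and stores a fixed number of vectors.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:potential}, Algorithm~\ref{alg:outer} stops at an iterate of accuracy $\eps$, where it can remain by taking $p_k=0$. It makes $O(K)$ momentum moves. By Propositions~\ref{prop:inner} and~\ref{prop:warm}, it makes $O(K)$ passes through the loop of Algorithm~\ref{alg:inner} in total. By Lemma~\ref{lem:schedule}, each pass takes $O(1/\theta+(L\bar A)^{1/2}/K)$ iterations. The number of iterations is therefore $O((L\bar A)^{1/2}+K/\theta)$, which has the stated order.

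Conversely, let $N=\N(\theta,\eps)$. Lemma~\ref{lem:quad} gives the first two terms of the lower bound, and the third vanishes if $M=0$. For $M>0$, Theorem~\ref{thm:lower} with $\bar x=x_N$ gives
\[
1+\theta N=\Omega\Big(\min\big\{(LD^2/\eps)^{1/2},(MD^3/\eps)^{2/7}\big\}\Big).
\]
By Lemma~\ref{lem:quad}, $\theta N\ge(\ln4)/12>1/9$, so $1+\theta N\le10\theta N$. This gives the third term.
\end{proof}

In particular, the theorem tells how widely the step lengths may vary before the optimal first-order rate is lost.

\begin{corollary}
Fix $L$, $M$ and $D$, and let $\theta=\theta(\eps)\in(0,1/2]$. As $\eps\to0$, with constants that may depend on $L$, $M$ and $D$, we have $\N(\theta,\eps)=O(\eps^{-1/2})$ if and only if
\[
\frac1\theta=\begin{cases}
O\big(\eps^{-1/2}/\ln(1/\eps)\big)&\text{when }M=0,\\
O\big(\eps^{-3/14}\big)&\text{when }0<M<\infty,\\
O(1)&\text{when }M=\infty .
\end{cases}
\]
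\end{corollary}

\begin{proof}
In the three cases, the coefficient of $1/\theta$ in Theorem~\ref{thm:main} has order $\ln(1/\eps)$, $\eps^{-2/7}$ and $\eps^{-1/2}$, respectively.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, the dimension-free complexity of smooth convex minimization by deterministic first-order methods whose step lengths are arbitrary in $[\theta,1]$, $\theta\le1/2$. The work has two parts. Generating Newton steps costs the usual number of gradients and is insensitive to the step lengths, as it is on quadratics. Changing the point at which curvature is measured costs order $1/\theta$ iterations each time. Up to an additive logarithm, the number of such changes is the second-order complexity of the problem.

The method serves to establish the bound. It relies on exact arithmetic, since the steps in Lemma~\ref{lem:newton} may be very short, and it requires the constants of the class. The step lengths in the lower bound need not decrease $f$. The theorem therefore does not determine the complexity when they must satisfy a descent condition, such as the Wolfe conditions.

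\appendix
\section{Two estimates for smooth functions}

The first estimate shows that the derivatives of the chain do not grow with its length.

\begin{lemma}\label{lem:smooth}
The function $F$ in \eqref{chain} is convex and of class $C^3$. Its gradient is $109$-Lipschitz and its Hessian is $6535$-Lipschitz.
\end{lemma}

\begin{proof}
For $t\ge0$ and $\xi=e^{-t}$, we have $1-\psi'=1-(1-\xi)^3\ge\xi$, $\psi''=3\xi(1-\xi)^2$ and $\psi'''=3\xi(1-\xi)(3\xi-1)$. Hence, on all of $\R$,
\[
0\le\psi'\le1,\qquad0\le\psi''\le3(1-\psi'),\qquad|\psi'''|\le3(1-\psi').
\]
Restrict $u_j$ and $F_j$ to a line with a unit direction vector, and let dots denote derivatives along it. Since $R\ge6$, every $u_j$, including $u_0$, satisfies $|\dot u_j|\le3$, $0\le\ddot u_j\le1$ and $|\dddot u_j|\le1$. We show by downward induction that
\[
|\dot F_j|\le3,\qquad0\le\ddot F_j\le109,\qquad|\dddot F_j|\le6535 .
\]
With $Y=F_{j+1}-u_j-1$, and the derivatives of $\psi$ evaluated at $Y$,
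\begin{align*}
\dot F_j&=(1-\psi')\dot u_j+\psi'\dot F_{j+1},\\
\ddot F_j&=(1-\psi')\ddot u_j+\psi'\ddot F_{j+1}+\psi''\dot Y^2,\\
\dddot F_j&=(1-\psi')\dddot u_j+\psi'\dddot F_{j+1}+3\psi''\dot Y\ddot Y+\psi'''\dot Y^3 .
\end{align*}
The induction hypothesis gives $|\dot Y|\le6$ and $|\ddot Y|\le109$. Therefore $|\dot F_j|\le3$ and
\begin{align*}
0\le\ddot F_j&\le(1-\psi')(1+3\cdot36)+109\psi'=109,\\
|\dddot F_j|&\le(1-\psi')(1+9\cdot6\cdot109+3\cdot216)+6535\psi'=6535 .
\end{align*}
The norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments, so these bounds along lines give the stated Lipschitz constants.
\end{proof}

The second estimate bounds a nonnegative admissible function beyond a segment on which it is small.

\begin{lemma}\label{lem:extrapolate}
Let $\chi\ge0$ be $\Lambda$-admissible, let $\mu>0$, and suppose that $\chi(u)\le E$ and $\chi(u-\mu d)\le E$. Then, regardless of $\Lambda$,
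\[
\chi(u+d)\le\frac{18}{\min\{\mu,1\}^2}\Big(E+\tfrac18(1+\norm d)^3\Big).
\]
\end{lemma}

\begin{proof}
By convexity, $0\le\chi(u+td)\le E$ for $t\in[-\mu,0]$, so we may assume that $\mu\le1$. By \eqref{model0}, there is a polynomial $Q$ of degree at most two such that $|\chi(u+td)-Q(t)|\le E'$ for $|t|\le1$, where $E'=\frac18(1+\norm d)^3$. Thus $|Q|\le E+E'$ at the nodes $0$, $-\mu/2$ and $-\mu$. The Lagrange basis polynomials for these nodes have absolute values at most $6/\mu^2$, $8/\mu^2$ and $3/\mu^2$ at $t=1$. Hence $\chi(u+d)\le17(E+E')/\mu^2+E'$.
\end{proof}

\end{document}
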